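# THE DISCREPANCY PRINCIPLE IN CONVEX NON-CONVEX IMAGE DENOISING: NON-UNIQUENESS AND A MONOTONE CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Non-Convex (CNC) denoising keeps the cost functional convex by tying the concavity $a$ of the penalty to the fidelity weight $\mu$. We ask whether the discrepancy principle then still determines $\mu$. For the two-dimensional isotropic forward-difference model, with the usual smooth penalties and any ratio $a/\mu\in(0,1/8)$, it does not. On a given compact interval of $\mu$, the squared discrepancy minus its target can approximate any continuous function up to a positive factor, for a suitable large image with Gaussian noise of known variance. Among convexity-preserving families of normalized smooth concave penalties, only total variation has a monotone discrepancy for all images. We then add a damping term to the discrepancy and find, for each penalty, the least weight that restores monotonicity for all data and all analysis operators of a given norm. On the image grid, the weight needed is of exact order $a/\mu$. In one dimension, for four standard penalties and small $a/\mu$, no damping is needed.

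**Key words.** image denoising; convex non-convex regularization; parameter selection; discrepancy principle; regularization path.

## 1. Introduction

A variational denoiser needs a rule for setting its regularization parameter. Suppose that an image $\bar u$ with $n=N^2$ pixels is observed as $b=\bar u+\sigma\eta$, where $\eta$ has independent standard Gaussian entries. The restoration $u_\mu$ is the minimizer of

$$\mathcal J(u)=\sum_i\phi(|D_iu|;a)+\frac\mu2\|u-b\|^2, \tag{1.1}$$

where $D_iu\in\mathbb R^2$ is the discrete gradient at pixel $i$, all norms are Euclidean, and $\phi(\cdot\,;a)$ is concave with $\phi''\ge-a$. The discrepancy principle [13] selects $\mu$ by solving

$$\delta(\mu):=\|b-u_\mu\|=\bar\delta,\qquad \bar\delta=\tau_d\sqrt n\,\sigma, \tag{1.2}$$

with a given coefficient $\tau_d>0$.

For a fixed penalty, convex or not, comparing the values of two minimizers shows that $\delta$ is non-increasing. Parameter selection for Total Variation (TV) denoising rests on this fact [3], [8], [18]. For nonlinear inverse problems the known difficulty is that $\delta$ may jump over $\bar\delta$; see [5].

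The CNC strategy goes back to Blake and Zisserman [2] and Nikolova [14], and was developed for gradient penalties in [17], [10], [4], [6]. It limits $a$ so that $\mathcal J$ is convex. Lanza, Morigi and Sgallari [10] combined it with (1.2) by setting

$$a=c\mu \tag{1.3}$$

for a fixed ratio $c$. Each $\mu$ now gives a unique restoration, and $\delta$ is continuous. However, the shape of the penalty changes with $\mu$, so the comparison argument is lost. *Do (1.1)–(1.3) determine the parameter?* Continuity and piecewise linearity of the solution path are known for a related sparse regression model [19], but we have not found this question considered.

We show that the answer is negative for every $c\in(0,1/8)$, however small. Under assumptions P1)–P3) below, a positive multiple of $\delta^2-\bar\delta^2$ can approximate any continuous function on a compact interval (Theorem 3.5). In particular, (1.2) can have arbitrarily many solutions. Replacing (1.3) by another convexity-preserving rule does not restore monotonicity, unless the penalty is TV (Corollary 3.3). The images we construct are large, and consist of ramps carrying faint ripples. They exploit the familiar fact that a non-convex penalty smooths along level lines and sharpens across them [15], [1].

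We then consider the damped discrepancy

$$M_\theta(\mu)=\|b-u_\mu\|^2+\theta\,\langle u_\mu,b-u_\mu\rangle,\qquad 0\le\theta\le1. \tag{1.4}$$

Adding a penalty-type term to the residual is the idea of the damped Morozov principles of Kunisch [9]. For quadratic penalties, $\theta=1$ gives the quantity used in the $\chi^2$ principle [12]. Our contribution is the exact threshold in $\theta$ for monotonicity along CNC paths, over all analysis operators of a given norm (Theorem 4.2). For images, $\theta=1-\sqrt{1-8c}$ always suffices, and its order in $c$ cannot be improved.

Section 2 fixes the penalties and the convexity range. Section 3 proves non-uniqueness, and Section 4 treats the damped principle. Section 5 gives two situations in which the undamped principle behaves well, and Section 6 concludes. Three longer proofs are in the appendix.

## 2. Penalty functions and convexity conditions

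We take $\phi(t;a)=\psi(at)/a$, where the *profile* $\psi$ satisfies:

- P1) $\psi\in\mathcal C^2([0,\infty))$, $\psi(0)=0$, $\psi'(0)=1$, $\psi''(0)=-1$;
- P2) $\psi'>0$ and $-1\le\psi''\le0$;
- P3) $\sup_x x|\psi''(x)|<\infty$.

All four penalties of [10] are of this form.

| | log | rat | atan | exp |
|---|---|---|---|---|
| $\psi'(x)$ | $(1+x)^{-1}$ | $(1+x/2)^{-2}$ | $(1+x+x^2)^{-1}$ | $e^{-x}$ |

TABLE 2.1. *Derivatives of the four standard profiles.*

By *the grid* we mean $\Omega_N=\{0,\dots,N-1\}^2$ with unit-step forward differences. Either the boundary is periodic, or differences leaving the grid are set to zero. In both cases $\|D\|^2\le8$. We shall also consider general linear operators $D$ made of finitely many blocks $D_i$.

A pair $(\phi,\mu)$ is *admissible* if $\mu>0$, $\phi\in\mathcal C^2([0,\infty))$ and

$$\phi(0)=0,\quad\phi'(0)=1,\quad\phi'>0,\quad -c\mu\le\phi''\le0,\qquad c\|D\|^2\le\tau<1,$$

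for some $c,\tau>0$. On the grid we always require $c<1/8$ and take $\tau=8c$. We write

$$\lambda=1/\mu,\qquad r=b-u_\mu,\qquad F(t)=\lambda\phi'(|t|)\frac t{|t|},\quad F(0)=0,$$

and apply $F$ blockwise.

**LEMMA 2.1.** *For an admissible pair, $\lambda\mathcal J$ is strongly convex with modulus $1-\tau$, and its minimizer $u$ is characterized by*

$$b-u=D^Tp,\qquad p_i=F(D_iu)\ \text{ if }D_iu\ne0,\qquad|p_i|\le\lambda\ \text{ otherwise}. \tag{2.1}$$

*The map $b\mapsto u$ is $(1-\tau)^{-1}$-Lipschitz, and every $v$ satisfies*

$$(1-\tau)\|v-u\|\le\|v-b+D^TF(Dv)\|. \tag{2.2}$$

*Under P1)–P3) and (1.3), the path $\lambda\mapsto u$ is Lipschitz. On the grid its Lipschitz constant is at most $C(\psi,c)\sqrt n$.*

*Proof.* The function $\lambda\phi(|t|)+c|t|^2/2$ is an increasing convex function of $|t|$, hence convex. Subtracting these terms from $\lambda\mathcal J$ leaves a quadratic with Hessian $I-cD^TD\succeq(1-\tau)I$. This gives strong convexity and (2.1). Strong monotonicity of the subdifferential gives (2.2) and the dependence on $b$.

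Under (1.3), write $p_i=\lambda\psi'(c|D_iu|/\lambda)\zeta_i$ with $|\zeta_i|\le1$. Keep $u$ and $\zeta_i$ fixed and replace $\lambda$ by $\lambda'$, obtaining $p'$. Then $|p_i'-p_i|\le|\lambda'-\lambda|\sup_x(\psi'-x\psi'')$. Moreover, $D^T(p'-p)$ is a subgradient at $u$ of the normalized functional with parameter $\lambda'$. Strong monotonicity gives the last claim. $\square$

**Remark 2.2.** Theorem 3.4 of [10] states convexity for $a<\mu/3$. That constant is too large. On an even periodic grid, let $v$ be the $\pm1$ checkerboard. The second derivative of $t\mapsto\mathcal J(tv)$ tends to $n(\mu-8a)$ as $t\searrow0$, so $a\le\mu/8$ is necessary. The later paper [4] uses the constant $1/9$. All our examples lie in the strongly convex range, so they are unrelated to this point.

## 3. Non-uniqueness of the regularization parameter

In this section we work on the grid. We first show that on a ramp the denoiser acts on small perturbations as a linear filter. Put $\ell(x)=2-2\cos x$. For a slope $s>0$ and a frequency $k=(k_1,k_2)$, define

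$$h(s,k)=\lambda\Big[\phi''(s)\,\ell(k_1)+\frac{\phi'(s)}s\,\ell(k_2)\Big],\qquad T=\frac h{1+h}. \tag{3.1}$$

Since $h\ge-4c>-1/2$, we have $|T|<1$. Let $V(s)$ be the mean of $T(s,k)^2$ over $k\in[-\pi,\pi]^2$.

Fix $\sigma_0\ge0$ and, for $j=0,\dots,m-1$, slopes $s_j>0$, amplitudes $\gamma_j\ge0$ and frequencies $k^j\in[0,\pi)^2\setminus\{0\}$. Divide $\mathbb Z^2$ into strips of width $L$. A pixel $i$ with $i_1=qL+l$, $0\le l<L$, has *type* $j=q\bmod m$. At such a pixel set

$$\bar u_i=s_jl+\sqrt2\,\rho\,\gamma_j\cos(k^j\cdot i),\qquad b_i=\bar u_i+\rho\sigma_0\eta_i. \tag{3.2}$$

The image $\bar u$ is bounded on $\mathbb Z^2$. We denoise the restriction of $b$ to $\Omega_N$.

**PROPOSITION 3.1.** *Let $(\phi,\mu)$ be admissible and put*

$$G=\frac1m\sum_j\Big[\gamma_j^2\,T(s_j,k^j)^2+\sigma_0^2\,V(s_j)\Big].$$

*Given $\varepsilon>0$, take $\rho>0$ small enough and then $L$ large enough. Almost surely, for all large $N$,*

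$$\Big|\frac{\delta^2}{\rho^2n}-G\Big|<\varepsilon .$$

*Under P1)–P3) and (1.3), this holds uniformly for $\mu$ in any given compact interval of $(0,\infty)$.*

The proof is given in the appendix.

The two terms of (3.1) have opposite signs. Each ramp therefore has ripples that the denoiser leaves untouched to first order, and these ripples identify the penalty.

**THEOREM 3.2.** *Let $(\phi_1,\mu_1)$ and $(\phi_2,\mu_2)$ be admissible, with $\phi_1\ne\phi_2$. For every $K>0$ there is an image whose two discrepancies satisfy $\delta_1>K\delta_2$.*

*Proof.* If $\phi_1''/\phi_1'=\phi_2''/\phi_2'$ everywhere, the normalization at $0$ forces $\phi_1=\phi_2$. So these ratios differ at some $s>0$. For small $\zeta>0$, choose $k\in[0,\pi)^2\setminus\{0\}$ with

$$\ell(k_1)=\zeta\phi_2'(s)/s,\qquad\ell(k_2)=-\zeta\phi_2''(s).$$

Then

$$h_2(s,k)=0,\qquad h_1(s,k)=\frac\zeta{\mu_1s}\big(\phi_1''\phi_2'-\phi_1'\phi_2''\big)(s)\ne0.$$

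With $m=1$, $\gamma_0=1$ and $\sigma_0=0$, we get $G_2=0<G_1$. Apply Proposition 3.1 to both pairs, with $\varepsilon<G_1/(1+K^2)$. $\square$

**COROLLARY 3.3.** *Assign to each $\mu>0$ a penalty $\phi_\mu$ such that $(\phi_\mu,\mu)$ is admissible. Then $\delta$ is non-increasing for all images of all sizes if and only if $\phi_\mu(t)=t$ for every $\mu$.*

*Proof.* By Theorem 3.2, monotonicity forces all $\phi_\mu$ to equal a single $\phi$. Then $-\mu/8\le\phi''\le0$ for every $\mu>0$, so $\phi(t)=t$. The converse is the classical case of a fixed penalty. $\square$

To prescribe the whole curve, we superpose the functions

$$f_{\alpha,\beta}(\lambda)=\Big(\frac{\alpha\lambda-\beta}{1+\alpha\lambda-\beta}\Big)^2,\qquad\alpha\ge0,\quad\beta\in\{0,c\},\quad(\alpha,\beta)\ne(0,0).$$

**LEMMA 3.4.** *On a compact interval of $(0,\infty)$, the finite sums $\sum_j\gamma_j^2f_{\alpha_j,\beta_j}-B$ with $B>0$ are uniformly dense in the continuous functions.*

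*Proof.* Since $f_{0,c}$ is a positive constant, these sums form a convex cone containing all constants. Suppose it is not dense. By the Hahn–Banach theorem there is a signed measure $\varpi\ne0$ with

$$\int d\varpi=0,\qquad\int f_{\alpha,\beta}\,d\varpi\ge0\quad\text{for all }\alpha,\beta.$$

As $\alpha\searrow0$,

$$f_{\alpha,c}(\lambda)=\frac{c^2}{(1-c)^2}-\frac{2c}{(1-c)^3}\,\alpha\lambda+O(\alpha^2),$$

so $\int\lambda\,d\varpi\le0$. On the other hand, $\int_0^\infty f_{\alpha,0}(\lambda)\,\alpha^{-2}d\alpha=\lambda$. By Fubini's theorem,

$$\int_0^\infty\Big(\int f_{\alpha,0}\,d\varpi\Big)\frac{d\alpha}{\alpha^2}=\int\lambda\,d\varpi\le0.$$

The inner integral is continuous and non-negative, so it vanishes for all $\alpha>0$. For small $\alpha$ we have $f_{\alpha,0}=\sum_{q\ge2}(q-1)(-\alpha\lambda)^q$. Hence $\int\lambda^q\,d\varpi=0$ for all $q\ge2$. The Weierstrass theorem gives $\lambda^2\varpi=0$, a contradiction. $\square$

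**THEOREM 3.5.** *Assume P1)–P3) and (1.3), with $0<c<1/8$. Let $\tau_d>0$ and $\varepsilon>0$, and let $g$ be continuous on a compact interval $I\subset(0,\infty)$. There are a bounded image $\bar u$ on $\mathbb Z^2$ and numbers $\sigma,K>0$ with the following property. Almost surely, for all large $N$, the data $b=\bar u+\sigma\eta$ on $\Omega_N$ satisfy*

$$\sup_{\mu\in I}\Big|K\Big(\frac{\delta(\mu)^2}n-\tau_d^2\sigma^2\Big)-g(\mu)\Big|<\varepsilon. \tag{3.3}$$

*Proof.* By Lemma 3.4, choose

$$\tilde g(\mu)=\sum_{j=0}^{m_0-1}\gamma_j^2f_{\alpha_j,\beta_j}(1/\mu)-B,\qquad B>0,$$

within $\varepsilon/3$ of $g$ on $I$. Take an integer $m>m_0$ with $m\tau_d^2>m_0$, and set $\sigma_0^2=B/(m\tau_d^2-m_0)$.

Let $s>0$ be small. For $j<m_0$, take $s_j=s$ and define $k^j$ by

$$\ell(k^j_1)=\beta_j/c,\qquad\ell(k^j_2)=\alpha_js.$$

For $j\ge m_0$, take $s_j=1/s$, $\gamma_j=0$ and any $k^j$. Under (1.3),

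$$h(s,k)=c\,\psi''(c\mu s)\,\ell(k_1)+\lambda\,\psi'(c\mu s)\,\ell(k_2)/s.$$

As $s\searrow0$, the following limits are uniform on $I$:

- $h(s,k^j)\to\alpha_j\lambda-\beta_j$ for $j<m_0$, by P1);
- $V(s)\to1$, by dominated convergence, since $h(s,k)\to+\infty$ when $\ell(k_2)>0$;
- $V(1/s)\to0$, since $h(1/s,k)\to0$ uniformly in $k$ by P3).

Consequently

$$m(G-\tau_d^2\sigma_0^2)\ \longrightarrow\ \sum_{j<m_0}\gamma_j^2f_{\alpha_j,\beta_j}+(m_0-m\tau_d^2)\sigma_0^2=\tilde g .$$

Fix $s$ so that the error is below $\varepsilon/3$, and apply Proposition 3.1 with tolerance $\varepsilon/(3m)$. This gives (3.3) with $\sigma=\rho\sigma_0$ and $K=m/\rho^2$. $\square$

**COROLLARY 3.6.** *In the setting of Theorem 3.5, let $Z$ be a non-empty finite subset of the interior of $I$. One can choose $\bar u$ and $\sigma$ so that, almost surely for all large $N$, the set of solutions of (1.2) in $I$ is within Hausdorff distance $\varepsilon$ of $Z$.*

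*Proof.* Approximate $g(\mu)=\prod_{z\in Z}(\mu-z)$ closely enough, and use the continuity of $\delta$. $\square$

Each of these solutions is a fixed point of the ADMM scheme in [10, Algorithm 1], run with convexity coefficient $\tau_c=3c$. In the notation of that paper, take $z=u$, $t=Du$, $\lambda_z=-\mu r$ and $\lambda_t=\mu p$. Then $\|q-b\|=(1+\mu/\beta_z)\bar\delta$, so the parameter update returns $\mu$. The other updates are stationary by (2.1).

## 4. A damped discrepancy principle

We now assume P1)–P3) and (1.3), and allow any operator $D$ with $c\|D\|^2\le\tau<1$. Put

$$\kappa(x)=-\psi''(x),\qquad\nu(x)=\psi'(x)/x.$$

A block $i$ is *active* if $D_iu\ne0$, and sums over $i$ run over the active blocks. For these we write

$$t_i=|D_iu|,\quad\mathbf n_i=D_iu/t_i,\quad x_i=ct_i/\lambda,\quad\kappa_i=\kappa(x_i),\quad\nu_i=\nu(x_i).$$

By (2.1), the damping term in (1.4) is non-negative:

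$$\langle u,r\rangle=\lambda\sum_it_i\psi'(x_i)=\frac{\lambda^2}c\sum_ix_i\psi'(x_i). \tag{4.1}$$

A dot denotes $d/d\lambda$. Call $\lambda$ *regular* if $\dot u$ exists and $D_i\dot u=0$ for every inactive block. Almost every $\lambda$ is regular, because the path is Lipschitz and a zero of $D_iu$ with non-zero derivative is isolated. At a regular value put

$$y=\lambda\dot r=-\lambda\dot u,\qquad\xi_i=\mathbf n_i\cdot D_iy,\qquad y_i^\perp=D_iy-\xi_i\mathbf n_i.$$

**LEMMA 4.1.** *Let $\lambda$ be regular. If $D_iv=0$ for all inactive blocks, then*

$$\langle y,v\rangle=c\sum_i\Big(\big[(\nu_i+\kappa_i)t_i+\kappa_i\xi_i\big]\mathbf n_i-\nu_iy_i^\perp\Big)\cdot D_iv. \tag{4.2}$$

*Moreover,*

$$\begin{aligned}\lambda\dot M_\theta={}&(2-\theta)\Big(\|y\|^2+c\sum_i\nu_i|y_i^\perp|^2\Big)\\&+c\sum_i\Big[\theta(\nu_i+\kappa_i)t_i^2-2(1-\theta)\kappa_it_i\xi_i-(2-\theta)\kappa_i\xi_i^2\Big].\end{aligned} \tag{4.3}$$

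*Proof.* The blocks active at $\lambda$ remain active nearby. For such $v$, the identity $\langle r,v\rangle=\sum_ip_i\cdot D_iv$, summed over these blocks, therefore holds near $\lambda$ with $p_i=\lambda\psi'(ct_i/\lambda)\mathbf n_i$. Differentiate it, using $\lambda\dot t_i=-\xi_i$ and $\lambda\dot{\mathbf n}_i=-y_i^\perp/t_i$. This gives (4.2).

Both $v=u$ and $v=y$ are allowed in (4.2), and $\langle r,y\rangle=c\sum_i\nu_it_i\xi_i$ by (2.1). Hence

$$\langle u,y\rangle=c\sum_i\big[(\nu_i+\kappa_i)t_i^2+\kappa_it_i\xi_i\big],$$

$$\langle r,y\rangle=\|y\|^2+c\sum_i\big[\nu_i|y_i^\perp|^2-\kappa_it_i\xi_i-\kappa_i\xi_i^2\big].$$

Substitute these into $\lambda\dot M_\theta=(2-\theta)\langle r,y\rangle+\theta\langle u,y\rangle$. $\square$

Define

$$\omega=\max_{x>0}\frac{\tau\kappa(x)^2}{\kappa(x)+\nu(x)\big(1-\tau\kappa(x)\big)},\qquad\theta_*=1-\sqrt{1-\omega}. \tag{4.4}$$

The quotient is continuous, is smaller than $\tau$, is positive near $0$, and tends to $0$ at both ends of $(0,\infty)$. So the maximum exists, and

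$$0<\theta_*<1-\sqrt{1-\tau}<\tau.$$

Let $P$ be the orthogonal projection onto $\ker D$. On the grid, $Pb$ is the mean of $b$.

**THEOREM 4.2.** *Fix a profile satisfying P1)–P3), a ratio $c>0$, and numbers $\tau\in(0,1)$ and $\theta\in[0,1]$.*

*(a) $M_\theta$ is non-increasing in $\mu$ for all data and all operators with $c\|D\|^2\le\tau$ if and only if $\theta\ge\theta_*$.*

*(b) For any such operator, if $\theta>\theta_*$ and $0<\bar\delta<\|b-Pb\|$, then $M_\theta(\mu)=\bar\delta^2$ has exactly one solution.*

*Proof.* Consider the quadratic form

$$Q_{x,\tau}(\xi,t)=(2-\theta)\Big(\frac1\tau-\kappa\Big)\xi^2-2(1-\theta)\kappa\,t\xi+\theta(\nu+\kappa)t^2,$$

with $\kappa$ and $\nu$ evaluated at $x$. Its $\xi^2$ coefficient is positive. Since $(1-\theta)^2=1-\theta(2-\theta)$, its determinant is

$$\frac{\theta(2-\theta)}\tau\big[\kappa+\nu(1-\tau\kappa)\big]-\kappa^2.$$

Thus $Q_{x,\tau}$ is positive semidefinite for every $x$ exactly when $\theta\ge\theta_*$. It is positive definite for every $x$ when $\theta>\theta_*$.

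*Sufficiency in (a).* We have $c\sum_i\xi_i^2\le\tau\|y\|^2$, so (4.3) gives

$$\lambda\dot M_\theta\ge c\sum_iQ_{x_i,\tau}(\xi_i,t_i)\ge0 \tag{4.5}$$

almost everywhere. As $M_\theta$ is locally Lipschitz, it is non-decreasing in $\lambda$.

*Part (b).* By (2.1), $Du=0$ exactly when $b-Pb=D^Tp$ for some $p$ with all $|p_i|\le\lambda$. This holds on a half-line $\lambda\ge\lambda_0>0$, where $M_\theta=\|b-Pb\|^2$. For $\lambda<\lambda_0$ some block is active, so $M_\theta$ is strictly increasing in $\lambda$ by (4.5). Finally, $\|r\|=O(\lambda)$ gives $M_\theta\to0$ as $\lambda\to0$.

*Necessity in (a).* Let $\theta<\theta_*$. There are $x>0$ and $\tau'<\tau$ for which $Q_{x,\tau'}$ takes a negative value. This cannot happen at $t=0$. By homogeneity, we may therefore assume $Q_{x,\tau'}(\xi,t)<0$ with $t=x/c$. Put $d=\sqrt{\tau'/c}$ and, for $\varepsilon>0$,

$$w=(w_1,\varepsilon),\qquad w_1=(1-\tau'\kappa)\,\xi/d-cd(\nu+\kappa)t.$$

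On $\mathbb R^2$ take the scalar blocks

$$D_0v=dv_1,\qquad D_iv=w\cdot v/m\quad(1\le i\le m).$$

For large $m$ we have $c\|D\|^2\le\tau'+c|w|^2/m\le\tau$. Define $u$ by $du_1=t$ and $w\cdot u=\varepsilon$. Set $\lambda=1$ and $b=u+D^TF(Du)$. Then $u$ is the minimizer and all blocks are active. By the implicit function theorem, the path is $\mathcal C^1$ near $\lambda=1$.

For $i\ge1$ we have $t_i=\varepsilon/m$, $\xi_i=w\cdot y/m$ and $c(\nu_i+\kappa_i)t_i\to1$ as $m\to\infty$. So the linear system (4.2) converges to the non-singular system

$$(1-\tau'\kappa)y_1=cd(\nu+\kappa)t+w_1,\qquad y_2=\varepsilon.$$

Hence $y\to(\xi/d,\varepsilon)$, and (4.3) yields

$$\dot M_\theta\ \longrightarrow\ c\,Q_{x,\tau'}(\xi,t)+(2-\theta)\varepsilon^2+\theta\varepsilon.$$

This is negative for small $\varepsilon$, so monotonicity fails for large $m$. $\square$

The solution in (b) can be found by bisection. Each step needs one strongly convex denoising problem and one inner product beyond the usual residual. The required weight can be small: for the exponential profile,

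$$\omega=\max_{x>0}\frac{\tau xe^{-x}}{1+x-\tau e^{-x}},\qquad\lim_{\tau\to0}\frac{\theta_*}\tau\approx0.103.$$

Error estimates for Morozov's principle usually start from two inequalities, one for the residual and one for the regularizer [7]. The damped principle keeps both, with a factor at most $2$ in the second.

**PROPOSITION 4.3.** *Suppose that $\|b-\bar u\|\le\bar\delta$ and $M_\theta(\mu)=\bar\delta^2$. Let $\Phi$ be the regularization term of (1.1) with $a=c\mu$. Then*

$$\|b-u_\mu\|\le\bar\delta,\qquad\Phi(u_\mu)\le\frac2{2-\theta}\,\Phi(\bar u).$$

*Proof.* By (4.1) and concavity, $0\le\langle u,r\rangle\le\lambda\Phi(u)$. The first claim follows. For the second, minimality of $u$ gives

$$\|r\|^2+2\lambda\Phi(u)\le\bar\delta^2+2\lambda\Phi(\bar u)\le\|r\|^2+\theta\lambda\Phi(u)+2\lambda\Phi(\bar u).\qquad\square$$

The extremal operators in Theorem 4.2 are not image gradients. On the grid, the sufficient weight $\theta_*<8c$ is nevertheless of the right order.

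**PROPOSITION 4.4.** *For each profile satisfying P1)–P3) there are $N$ and $\zeta_0>0$ with the following property. Whenever $0<c<1/8$ and $0\le\theta\le\zeta_0c$, some image on $\Omega_N$ has $M_\theta(2)>M_\theta(1)$.*

The proof is given in the appendix.

## 5. Sparse gradients and one-dimensional signals

The experiments in [10] mostly use images with sparse gradients. If the restoration itself has few non-zero gradients, any ambiguity in (1.2) has a limited effect.

**PROPOSITION 5.1.** *On the grid, take a profile from Table 2.1 and $0<c<1/8$. Let $\mu_1<\mu_2$ both solve (1.2), and suppose that $u_{\mu_1}$ has non-zero gradient at $S$ pixels. Then*

$$\|u_{\mu_1}-u_{\mu_2}\|^2\le\frac{8S}{(1-8c)\,\mu_1^2}\,\log\frac{\mu_2}{\mu_1}.$$

*Proof.* Completing the square gives $\theta t^2-2(1-\theta)t\xi-(2-\theta)\xi^2\ge-\xi^2/\theta$. With $\theta=\tau=8c$, formula (4.3) therefore yields $\lambda\dot M_\tau\ge(1-\tau)\|y\|^2$. By the Cauchy–Schwarz inequality,

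$$\|u_{\mu_1}-u_{\mu_2}\|^2\le\Big(\int_{1/\mu_2}^{1/\mu_1}\|y\|\frac{d\lambda}\lambda\Big)^2\le\frac{M_\tau(\mu_1)-M_\tau(\mu_2)}{1-\tau}\,\log\frac{\mu_2}{\mu_1}.$$

The two discrepancies are equal, so the numerator is at most $\tau\langle u_{\mu_1},b-u_{\mu_1}\rangle$. All four profiles satisfy $x\psi'(x)\le1$, so (4.1) bounds this by $8S/\mu_1^2$. $\square$

The cancellation in (3.1) needs two spatial directions. Corollary 3.3 is in fact false in one dimension.

**THEOREM 5.2.** *Let $D_iu=u_{i+1}-u_i$ for $1\le i<n$. For each profile in Table 2.1 there is $c_1>0$, independent of $n$ and $b$, such that $\delta$ is non-increasing in $\mu$ whenever $0<c\le c_1$. In that range, (1.2) has exactly one solution if $0<\bar\delta<\|b-Pb\|$.*

The proof is given in the appendix.

## 6. Conclusions

In the two-dimensional isotropic CNC model, strong convexity determines the restoration for each parameter, but the discrepancy principle need not determine the parameter. This is so for every ratio $a/\mu\in(0,1/8)$. The damped discrepancy (1.4), with any weight above (4.4), selects a unique parameter for every target between $0$ and $\|b-Pb\|$.

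We have not determined the exact least weight for the grid alone, nor the best $c_1$ in one dimension. We also do not know whether noisy piecewise constant images with few regions can produce several solutions, or what happens for non-separable CNC regularizers [11], [16].

## APPENDIX

**Proof of Proposition 3.1.** We construct an approximate minimizer and apply (2.2). Let $\rho\le1$. Constants $C$ do not depend on $\rho$, $L$ or $N$.

*The approximate minimizer.* The derivative of $F$ at $(s_j,0)$ is

$$A_j=\lambda\,\mathrm{diag}\big(\phi''(s_j),\ \phi'(s_j)/s_j\big).$$

On $\mathbb Z^2$, the operator $H_j=D^TA_jD$ is a convolution with symbol $h(s_j,\cdot)$. Since $1+h$ is a positive trigonometric polynomial, $(I+H_j)^{-1}$ is a convolution with an exponentially decaying kernel. Put

$$z^j=(I+H_j)^{-1}\big(\sqrt2\,\gamma_j\cos(k^j\cdot i)+\sigma_0\eta\big).$$

At pixels of type $j$, set $v_i=s_jl+\rho z_i^j$. There we have $b-v=\rho H_jz^j$. The field $H_jz^j$ is the sum of $\sqrt2\,\gamma_jT(s_j,k^j)\cos(k^j\cdot i)$ and a centred stationary Gaussian field of variance $\sigma_0^2V(s_j)$.

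*Averages.* Each of $Dz^j$ and $H_jz^j$ is a bounded deterministic field plus a stationary Gaussian field with exponentially decaying covariance. Sum a fixed polynomial of its value at $i$ over a deterministic subset of $\Omega_N$. By Wick's formula, this sum has variance $O(n)$. Since $\sum_NN^{-2}<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma show that it equals its mean plus $o(n)$ almost surely.

The pixels of type $j$ have asymptotic density $1/m$. Since $2k^j\notin2\pi\mathbb Z^2$, summing a geometric series shows that the average of $2\cos^2(k^j\cdot i)$ over them is $1+O(1/L)+o(1)$. Hence, almost surely,

$$\limsup_{N\to\infty}\Big|\frac{\|b-v\|^2}{\rho^2n}-G\Big|\le\frac CL. \tag{A.1}$$

*The defect.* Let $e=v-b+D^TF(Dv)$, and write

$$F\big((s_j,0)+t\big)=F\big((s_j,0)\big)+A_jt+R_j(t).$$

The map $F$ is bounded, and it is $\mathcal C^1$ near $(s_j,0)$. So for each $\zeta>0$ there is $C_\zeta$ such that

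$$|R_j(t)|\le\zeta|t|+C_\zeta|t|^2\qquad\text{for all }t\in\mathbb R^2.$$

Call a pixel *inner* if its $3\times3$ neighbourhood lies in $\Omega_N$ and in a single strip. At an inner pixel of type $j$, the operator $D^T$ annihilates the constant term, and the linear term cancels $v-b$. Thus $e=D^TR_j(\rho Dz^j)$ there. By the averaging statement above, the inner pixels contribute at most

$$C\rho^2(\zeta^2+C_\zeta^2\rho^2)\,n+o(n)$$

to $\|e\|^2$.

The remaining pixels have density at most $2/L+o(1)$, and at each of them $|e_i|\le|b_i-v_i|+4\lambda$. They contribute at most $Cn/L+o(n)$. Combining these bounds with (2.2) and (A.1), we obtain almost surely

$$\limsup_{N\to\infty}\Big|\frac\delta{\rho\sqrt n}-\sqrt G\Big|\le C\Big(\zeta+C_\zeta\rho+\frac1{\rho\sqrt L}\Big). \tag{A.2}$$

Choose $\zeta$, then $\rho$, then $L$. This proves the first claim.

*Uniformity.* Under (1.3), $F$ and its derivative are jointly continuous in $(t,\mu)$ for $t\ne0$. The constants in (A.2) can therefore be chosen uniformly on a compact interval. Almost surely, (A.2) holds on a countable dense set of values of $\mu$. The functions $\delta/\sqrt n$ are equi-Lipschitz on the interval by Lemma 2.1, and $G$ is continuous. A finite net now gives (A.2) with the supremum over $\mu$ inside the upper limit. $\square$

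**Proof of Proposition 4.4.** Put $c_0=1/16$. With ratio $c_0$, the penalties at $\mu=1$ and $\mu=2$ differ. By Theorem 3.2 there is an image $b^0$ whose discrepancy for this ratio satisfies $\delta^0(2)>7\delta^0(1)$. Let $u^0$ and $r^0$ be its restoration and residual at $\mu=1$.

For fixed $\mu$, the conditions on $p$ in (2.1) involve $c$ and $u$ only through the product $cu$. So, with ratio $c$, the image

$$b=(c_0/c)u^0+r^0$$

has restoration $(c_0/c)u^0$ and residual $r^0$ at $\mu=1$. Let $u'$ and $r'$ be its restoration and residual at $\mu=2$. For the same reason, $r'$ is the residual at $\mu=2$, with ratio $c_0$, of

$$b'=(c/c_0)u'+r'=b^0+(1-c/c_0)(r'-r^0).$$

By Lemma 2.1 the residual map with ratio $c_0$ is $3$-Lipschitz. Also $|1-c/c_0|\le1$. Therefore $\delta^0(2)\le\|r'\|+3(\|r'\|+\|r^0\|)$, and so

$$\|r'\|\ge R:=\tfrac14\big(\delta^0(2)-3\|r^0\|\big)>\|r^0\|.$$

By (4.1), the image $b$ satisfies

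$$M_\theta(2)-M_\theta(1)\ge R^2-\|r^0\|^2-\frac\theta c\,c_0\langle u^0,r^0\rangle.$$

Since $R$, $u^0$ and $r^0$ do not depend on $c$, the right side is positive when $\theta/c$ is below a fixed constant. $\square$

**Proof of Theorem 5.2.** Define an odd, continuous, strictly increasing function $\Gamma$ on $[-1,1]$ by

$$\Gamma(\psi'(x))=\psi'(x)-x\psi''(x).$$

At $q=\psi'(x)$ we have $\Gamma'(q)=-x\psi'''(x)/\psi''(x)$. For the four profiles this equals, respectively,

$$2(1-q),\qquad3(1-\sqrt q),\qquad\frac{6x}{1+2x}(1-q)\asymp(1-q)^2,\qquad\log\frac1q.$$

These densities are continuous and positive, except for power-type zeros at $\pm1$ and, in the last case, a logarithmic singularity at $0$. Thus $d\Gamma$ is a doubling measure on $[-1,1]$. That is, there is $C\ge1$ such that tripling an interval centred in $[-1,1]$ multiplies its mass by at most $C$. Take $c\le c_1:=1/(24C)$. Since $\|D\|^2\le4$, Lemma 2.1 applies.

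Let $\lambda$ be regular, with $Du\ne0$. Then $u$ has maximal constant runs of lengths $m_1,\dots,m_J$, and $y$ takes a constant value $y_j$ on run $j$. Index the jump between runs $j$ and $j+1$ by $j$. Set $q_j=\mathbf n_j\psi'(x_j)$ and $q_0=q_J=0$, and put

$$A_j=q_{j-1}-q_j,\qquad B_j=\Gamma(q_{j-1})-\Gamma(q_j).$$

Testing (4.2) with the indicator of run $j$ gives

$$m_jy_j=\lambda B_j+c\kappa_{j-1}(y_j-y_{j-1})-c\kappa_j(y_{j+1}-y_j),$$

with $\kappa_0=\kappa_J=0$. Write this as $(\mathsf M-\mathsf S)y=\lambda B$. Here $\mathsf M=\mathrm{diag}(m_j)$, and $\mathsf S$ is tridiagonal with entries of modulus at most $2c$ and absolute row sums at most $4c$. By (2.1), $\langle r,y\rangle=\lambda\sum_jA_jy_j$. Hence

$$\lambda^{-2}\langle r,y\rangle=\sum_{k\ge0}A^T(\mathsf M^{-1}\mathsf S)^k\,\mathsf M^{-1}B. \tag{A.3}$$

The term $k=0$ is $E=\sum_jA_jB_j/m_j$. It is positive, because $\Gamma$ is strictly increasing and $A_1\ne0$.

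The term of order $k$ is a sum over walks $j_0,\dots,j_k$ with steps in $\{-1,0,1\}$. Let $I_j$ be the closed interval with endpoints $q_{j-1}$ and $q_j$. Its length is $|A_j|$ and its $d\Gamma$-mass is $|B_j|$. On a given walk, choose an index $j_*$ whose interval is longest. Consecutive intervals on the walk meet, so $I_{j_k}$ lies in the concentric $3^k$-fold dilate of $I_{j_*}$. Thus

$$|A_{j_0}|\le|A_{j_*}|,\qquad|B_{j_k}|\le C^k|B_{j_*}|.$$

Since all $m_j\ge1$, the walk contributes at most $(2cC)^kA_{j_*}B_{j_*}/m_{j_*}$ in modulus. At most $(k+1)3^k$ walks with $k$ steps visit a given index. As $6cC\le1/4$, (A.3) gives

$$\lambda^{-2}\langle r,y\rangle\ge E\Big(1-\sum_{k\ge1}(k+1)4^{-k}\Big)=\frac29E>0.$$

Finally, $\lambda\,d(\delta^2)/d\lambda=2\langle r,y\rangle$. So $\delta$ increases strictly with $\lambda$ until $u$ becomes constant. We conclude as in the proof of Theorem 4.2(b). $\square$
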